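# On the Second-Order Limits of Indirect Quadratic Lossy Source Coding with Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yuan gave a second-order upper bound on the codebook size needed to reconstruct $S=\varphi(X)+W$ under squared error from an encoding of $X$, when the noise $W$ is i.i.d. This paper determines how far their formula extends to noise with memory. We keep $X$ memoryless and $\varphi$ bounded, and require the reconstruction alphabet to contain the interval spanned by $\varphi(X)$. The noise has a spectral density in $L\log L$, bounded fourth moments, and asymptotically uncorrelated squares.

For unrestricted real reconstructions, we give a variational formula for the optimal excess-distortion probability at every second-order rate. If the noise energy obeys a central limit theorem, the Yang–Yuan formula remains achievable at blocklength $k$ up to $o(\sqrt k)$. We prove a matching lower bound when, in addition, the noise covariance matrix has norm $o(\sqrt k)$.

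This threshold is sharp. For noise with i.i.d. magnitudes and the signs of fractional Gaussian noise, the second-order law changes at Hurst index $3/4$. Another stationary sign process, with the same single-letter distribution, makes the second-order term $-\Theta(k/\log^4k)$ at every fixed excess-distortion probability.

## I. Introduction

An encoder observes a memoryless sequence $X^k$, and a decoder must reconstruct the hidden sequence $S_i=\varphi(X_i)+W_i$. The noise is independent of the observations. The average squared error may exceed $d_s$ with probability at most $\epsilon$. Yang and Yuan [1] proved that the minimum codebook size satisfies

$$\log M^\star(k,d_s,\epsilon)\le kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+O(\log k).\tag{1}$$

Here $R$ is the rate-distortion function, $\tilde{\mathcal V}$ is the indirect dispersion, and $Q$ is the standard Gaussian tail function. They assume that $\varphi$ and the reconstruction alphabet are bounded, and that the noise is i.i.d. with vanishing first and third moments and a finite sixth moment.

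In this model, the noise affects the distortion in two ways: through its energy $\|W^k\|^2$, and through its inner product with the quantization error. For independent noise samples, the Berry–Esséen theorem handles both. For dependent samples, the inner product need not be close to Gaussian, and a code could try to exploit this by shaping its error.

Under the assumptions of Section II, we show that only one kind of shaping matters at second order. The encoder can quantize $\varphi(X^k)$ in the ordinary way and then add an offset, which is a bet on the direction of the noise. This has two consequences:

1. If the noise covariance has norm $o(\sqrt k)$ and the noise energy is asymptotically normal, no code improves the second-order term in (1).
2. Once the norm reaches order $\sqrt k$, that term can be strictly improved. This happens even when $P_{SX}$ and the law of the noise energy are the same as in the memoryless model.

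Our remainder is $o(\sqrt k)$, which is coarser than the one in (1). Unlike [1], we require the reconstruction alphabet to contain an interval.

### A. Related Works

Indirect source coding goes back to Dobrushin and Tsybakov [2]. Wolf and Ziv [3] showed that estimating and then compressing is optimal under average squared error. In the present model, noise memory is therefore irrelevant to average distortion.

Kostina and Verdú found the dispersion of direct coding [4] and of finite-alphabet indirect coding [5]. The latter was extended to simultaneous reconstruction in [6]. Decoder side information is treated by Li and Li [7] and by Zhou [8]. These second-order results, like (1), concern jointly memoryless sources. The results with memory in [9], [10] concern direct coding, and treat Gaussian sources by reducing them to independent components. Our noise admits no such reduction in general.

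Several earlier ideas enter our arguments. Good lossy codes resemble the optimal backward channel in normalized relative entropy [11], and the outputs of good channel codes satisfy concentration inequalities [12]. Our Lemma 1 is a statement of this kind, obtained by combining the change of measure in [4] with Talagrand's inequality. Gaussian approximation of the quantization error is known for random spherical codes [13], and Gaussian behavior of typical projections goes back to Sudakov [14]. Our converse needs such an approximation for *every* sufficiently good code.

Increasing the variance when failure is likely is the idea behind timid/bold feedback coding [15], and a related adaptation appears in [8]. Our last example is inspired by Feller's unfavorable "fair" games [16].

Section II gives the definitions and Section III states the results. Section IV proves Theorem 1, and Section V concludes. The remaining proofs are in the Appendices.

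## II. Preliminaries

Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $N$ is a standard normal variable independent of everything else. We use $O_P$ and $o_P$ for orders in probability. Constants $c,C>0$ do not depend on $k$ or on the code.

### A. Source Model and Codes

Let the $X_i$ be i.i.d., and let $U_i=\varphi(X_i)$ be bounded and nonconstant. Let $I$ be the smallest closed interval containing $U$ almost surely. Throughout, the reconstruction alphabet satisfies $I\subseteq\hat{\mathcal S}\subseteq\mathbb R$.

The hidden source is $S_i=U_i+W_i$. The process $(W_i)$ is independent of $(X_i)$, and we always assume the following.

**(A1)** It is wide-sense stationary with mean zero and variance $\sigma^2>0$. It has a spectral density $f$ with $\int f\log(1+f)<\infty$, where integrals use normalized Lebesgue measure on $[-\pi,\pi]$.

**(A2)** $\sup_i\mathbb E[W_i^4]<\infty$ and $\sum_{i,l\le k}|\mathrm{Cov}(W_i^2,W_l^2)|=o(k^2)$.

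Some results also use a third assumption.

**(A3)** $(\|W^k\|^2-k\sigma^2)/\sqrt k$ converges in distribution to $\mathcal N(0,\tau^2)$ for some $\tau\ge0$.

Let $\Sigma$ be the covariance matrix of $W^k$, and put $\mu_k=\|\Sigma\|$. The autocovariance $r(l)$ tends to zero by the Riemann–Lebesgue lemma, so $\mu_k=o(k)$.

Fix $d_s$ such that $D\triangleq d_s-\sigma^2$ lies in $(0,\mathrm{Var}[U])$. This is the range $d_{s,\min}<d_s<d_{s,\max}$ of [1].

**Definition 1.** A $(k,M,d_s,\epsilon)$ code consists of an encoder $\mathsf f:\mathcal X^k\to\{1,\dots,M\}$ and a decoder $\mathsf g:\{1,\dots,M\}\to\hat{\mathcal S}^k$ with
$$\mathbb P\big[\|S^k-\mathsf g(\mathsf f(X^k))\|^2>kd_s\big]\le\epsilon .$$
The least feasible $M$ is $M^\star(k,d_s,\epsilon)$. The infimum of the feasible $\epsilon$ is $\epsilon^\star(k,M)$.

The conditional excess-distortion probability of a codeword depends on $X^k$ only through $U^k$. We may therefore take encoders to be functions of $U^k$.

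### B. Rate-Distortion Function and Distortion-Tilted Information

Let $R=R(D)>0$ be the quadratic rate-distortion function of $U$, and let $\lambda=-R'(D)>0$. Let $Z^\star\in I$ be an optimal reproduction. Define

$$\jmath(u)=-\log\mathbb E\exp\{\lambda D-\lambda(u-Z^\star)^2\},\qquad p(u,z)=\exp\{\jmath(u)+\lambda D-\lambda(u-z)^2\}.$$

We use the following standard facts [17], [4]. The optimum and the derivative exist. The law $P_{UZ^\star}$ has density $p$ with respect to $P_U\times P_{Z^\star}$. Moreover,

$$\mathbb E(U-Z^\star)^2=D,\qquad \mathbb E\jmath(U)=R,\qquad h(z)\triangleq\mathbb E\,p(U,z)\le1\quad(z\in\mathbb R),\tag{2}$$

with $h=1$ on the support of $Z^\star$. The inequality extends from $I$ to $\mathbb R$ because projecting $z$ onto $I$ increases $h$.

The function $\jmath$ is bounded on $I$. Write $\jmath_k=\sum_{i\le k}\jmath(U_i)$ and $\mathcal V=\mathrm{Var}[\jmath(U)]$. Since $\jmath$ is real-analytic and nonconstant, $\mathcal V>0$ whenever $U$ has infinite support.

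Put $s=2\sigma\sqrt D$. Under (A3), put

$$V_1=s^2+\tau^2,\qquad \tilde{\mathcal V}=\mathcal V+\lambda^2V_1 .$$

For i.i.d. noise, $\tilde{\mathcal V}$ is the constant in (1).

## III. Main Results: Second-Order Limits

For an offset $a\in\mathbb R^k$, define

$$T(a)=\frac{\|W^k-a\|^2-k\sigma^2}{\sqrt k},\qquad \psi_k(t,a)=\mathbb P[T(a)+sN>t].$$

For $b\in[0,\infty]$, define

$$\psi_k^{b}(t)=\inf_{\|a\|^2\le b\sqrt k}\psi_k(t,a),\qquad \Psi_k^{b}(L)=\mathbb E\,\psi_k^{b}\Big(\frac{L-\sqrt{\mathcal V}N}{\lambda}\Big).$$

**Theorem 1** (Optimal excess-distortion probability). *Assume (A1) and (A2), and let $\log M_k=kR+L\sqrt k+o(\sqrt k)$ with $L\in\mathbb R$. For every finite $b\ge0$,*

$$\Psi_k^{\infty}(L)-o(1)\le\epsilon^\star(k,M_k)\le\Psi_k^{b}(L)+o(1).$$

*If $\hat{\mathcal S}=\mathbb R$, then $\epsilon^\star(k,M_k)=\Psi_k^\infty(L)+o(1)$.*

*Proof.* See Section IV.

**Theorem 2** (Range of the Gaussian formula). *Assume (A1)–(A3) and fix $0<\epsilon<1$. Then*

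$$\log M^\star(k,d_s,\epsilon)\le kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+o(\sqrt k).\tag{3}$$

*If $\mu_k=o(\sqrt k)$, then (3) holds with equality.*

*Proof.* See Appendix F.

Theorem 2 needs no central limit theorem for linear forms in the noise. For example, attach an independent fair sign to each binary digit position. Let $W_i$ be $\sigma$ times the product of the signs at the nonzero digits of $i$. These variables are uncorrelated and have constant magnitude, so (3) holds with equality. Yet $W^k$ contains only $\lfloor\log_2k\rfloor+1$ random bits, and $\sum_{i<2^n}W_i=-\sigma$ with probability $1-2^{-n}$.

Savings larger than $\sqrt k$ are governed by one-dimensional projections of the noise. Let
$$\beta_k(x)=\sup_{\|v\|=1}\mathbb P[\langle v,W^k\rangle\ge x].$$

**Theorem 3** (Larger savings). *Assume (A1)–(A3). Let $\rho_k/\sqrt k\to\infty$, $\rho_k=o(k)$, and $\log M_k=kR-(\lambda+o(1))\rho_k$. For every $0<\eta<1$,*

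$$\beta_k\big((1+\eta)\sqrt{\rho_k}\big)-o(1)\le1-\epsilon^\star(k,M_k)\le\beta_k\big((1-\eta)\sqrt{\rho_k}\big)+o(1).$$

*Proof.* See Appendix F.

Since $\beta_k(x)\le\mu_k/x^2$ and $\mu_k=o(k)$, Theorems 2 and 3 show that the first-order rate is always $R$ under these assumptions.

For the examples, fix any symmetric variable $W$ with $0<\mathbb EW^4<\infty$, such as a Gaussian. Set

$$W_i=A_iB_i,\tag{4}$$

where the $A_i$ are i.i.d. copies of $|W|$, and $(B_i)$ is a stationary sequence of fair signs independent of $(A_i)$. Both $P_{SX}$ and the law of $\|W^k\|^2$ are those of the memoryless model. Hence (A2) and (A3) hold, and $R$ and $\tilde{\mathcal V}$ are unchanged.

Let $(G_i)$ be standard fractional Gaussian noise with Hurst index $H\in(1/2,1)$. This is the centered Gaussian process with

$$\mathbb E[G_iG_l]=H(2H-1)\int_{i-1}^i\int_{l-1}^l|x-y|^{2H-2}\,dy\,dx.\tag{5}$$

Let $\mathcal K_H$ be the operator on $L^2[0,1]$ with kernel $H(2H-1)|x-y|^{2H-2}$, and put $\kappa=\frac2\pi(\mathbb E|W|)^2\|\mathcal K_H\|$.

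**Theorem 4** (Sharpness of the threshold). *In (4), take $B_i=\operatorname{sgn}G_i$. Then (A1) holds and $\mu_k\sim\kappa k^{2H-1}$. Fix $0<\epsilon<1$.*

*(i) If $H<3/4$, then (3) holds with equality.*

*(ii) Suppose that $H=3/4$, or that $H>3/4$ and $\epsilon<1/2$. Then*
$$\log M^\star(k,d_s,\epsilon)=kR+L\sqrt k+o(\sqrt k),$$
*where $L$ is the unique solution of $\mathbb E\,\chi_H\big((L-\sqrt{\mathcal V}N)/\lambda\big)=\epsilon$. Here*

$$\chi_{3/4}(t)=\begin{cases}Q\big(t/\sqrt{V_1}\big),&t\ge-V_1/(2\kappa),\\[2pt] Q\big(-\sqrt{-4\kappa t-V_1}\,/(2\kappa)\big),&t<-V_1/(2\kappa),\end{cases}$$

*and $\chi_H(t)=\min\{1/2,\,Q(t/\sqrt{V_1})\}$ for $H>3/4$. If $\mathcal V>0$, then $L<\sqrt{\tilde{\mathcal V}}\,Q^{-1}(\epsilon)$.*

*(iii) If $H>3/4$ and $\epsilon>1/2$, then*
$$\log M^\star(k,d_s,\epsilon)=kR-\big(\lambda\kappa\,[Q^{-1}(\epsilon)]^2+o(1)\big)k^{2H-1}.$$

*Proof.* See Appendix G.

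The value $1/2$ appears because the sign process is invariant under a global sign change. Without this invariance, a bet can succeed with probability tending to one.

**Theorem 5** (A nearly linear saving). *There is a stationary sequence of fair signs for which (4) satisfies (A1)–(A3) and, for every $0<\epsilon<1$,*

$$\log M^\star(k,d_s,\epsilon)=kR-(c_*+o(1))\frac{k}{\log^4k}.$$

*The constant $c_*>0$ does not depend on $\epsilon$.*

*Proof.* See Appendix H.

## IV. Proof of Theorem 1

### A. Proof of Theorem 1

A *quantizer* of size $M$ consists of a message $J=J(U^k)\in\{1,\dots,M\}$ and vectors $z_1,\dots,z_M\in\mathbb R^k$. Repeated vectors and unused messages are allowed. Define its error, margin and slack by

$$e=U^k-z_J,\qquad \Gamma=\frac{\log M-\jmath_k}{\lambda\sqrt k},\qquad \Delta=\log M-\jmath_k+\lambda(\|e\|^2-kD).$$

For $z\in\mathbb R$, define the backward channel $P_z(du)=p(u,z)P_U(du)/h(z)$. For each message $j$, let $\xi_j$ be a sample from $\prod_iP_{z_{j,i}}$ minus its mean, independent of everything else. Its coordinates are independent, centered, and bounded by $|I|$.

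The first lemma compares the error of an arbitrary quantizer with these vectors.

**Lemma 1.** *Let $F_1,\dots,F_M$ be convex $\ell$-Lipschitz functions on $\mathbb R^k$, and put $\bar F_j=\mathbb EF_j(\xi_j)$. With probability at least $1-2/k$,*

$$\Delta\ge-\log k\qquad\text{and}\qquad|F_J(e)-\bar F_J|\le C\ell\sqrt{\Delta+\log k},$$

*where $C$ depends only on $\lambda$ and $|I|$.*

*Proof.* See Appendix B.

Next we isolate the directions in which the noise is strong. Call a sequence of orthogonal projections $\Pi=\Pi_k$ *admissible* if, with $\Pi^\perp=\mathrm{Id}-\Pi$,

$$\operatorname{rank}\Pi=o\Big(\frac{\sqrt k}{\log k}\Big),\qquad \operatorname{tr}(\Pi\Sigma)=o(k),\qquad \nu_k\triangleq\|\Pi^\perp\Sigma\Pi^\perp\|=o(\sqrt k).$$

**Lemma 2.** *Admissible projections exist. They remain admissible when a bounded number of directions is added to their ranges.*

*Proof.* See Appendix C.

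Given an admissible $\Pi$, call a quantizer *refined* if $\|\Pi e\|\le1/k$.

Any quantizer, with message $J_0$ and vectors $c_j$, can be refined cheaply. The vector $\Pi U^k$ lies in a ball of radius $C\sqrt k$ in the range of $\Pi$. This ball has a $1/k$-net $\mathcal Q$ with

$$\log|\mathcal Q|\le(\operatorname{rank}\Pi)\log(1+Ck^{3/2})=o(\sqrt k).$$

Let $q$ be a net point nearest to $\Pi U^k$, and set

$$J=(J_0,q),\qquad z_J=\Pi^\perp c_{J_0}+q.\tag{6}$$

This quantizer is refined, and its size is larger by the factor $|\mathcal Q|$.

Now consider any refined quantizer, and put $Y=2\langle e,\Pi^\perp W^k\rangle$. Let the offsets $a_j$ lie in the range of $\Pi$, with $\|a_j\|\le2k$. Then

$$\|S^k-z_J-a_J\|^2=\|e\|^2+\|W^k-a_J\|^2+Y+2\langle\Pi e,W^k-a_J\rangle .$$

The last term has absolute value at most $2(\|W^k\|+2k)/k=O_P(1)$. Therefore

$$\|S^k-z_J-a_J\|^2-kd_s=\frac\Delta\lambda+Y+\sqrt k\,\big(T(a_J)-\Gamma\big)+O_P(1).\tag{7}$$

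**Lemma 3.** *Let $\Pi$ be admissible, and consider any sequence of quantizers.*

*(a) With probability tending to one, $\mathbb E[Y^2\mid U^k]\le C\big(k+\nu_k(\Delta+\log k)\big)$.*

*(b) Suppose $\log M=kR+O(\sqrt k)$. For any offsets $a_1,\dots,a_M$ and any fixed $K>0$,*

$$1\{\Delta\le K\sqrt k\}\sup_{|t|\le K}\Big|\mathbb P\big[T(a_J)+Y/\sqrt k>t\,\big|\,U^k\big]-\psi_k(t,a_J)\Big|=o_P(1).$$

*Proof.* See Appendix D.

**Lemma 4.** *Let $\Pi$ be admissible, $\sqrt k\le\rho_k=o(k)$, and $\log M=kR+O(\rho_k)$. There are refined quantizers of size $M$ with the following properties.*

*(a) $\Delta=o_P(\rho_k)$.*

*(b) If $a=a(U^k)$ satisfies $\|a\|^2=O(\rho_k)$, then clipping the coordinates of $z_J+a$ to $I$ increases its squared distance from $S^k$ by at most $o_P(\rho_k)$.*

*Proof.* See Appendix E.

The functions $\psi_k(\cdot,a)$ and $\psi_k^b$ are bounded, nonincreasing, and Lipschitz with constant $1/(s\sqrt{2\pi})$. If $\log M=kR+L\sqrt k+o(\sqrt k)$, then $\Gamma$ converges in distribution to $(L-\sqrt{\mathcal V}N)/\lambda$. Hence

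$$\mathbb E\psi_k^b(\Gamma)=\Psi_k^b(L)+o(1).\tag{8}$$

**Lower bound.** Take any codes of size $M_k$, with messages $J_0$ and codewords $c_j\in\mathbb R^k$. A codeword of norm greater than $k$ can succeed only if $\|S^k\|\ge k-\sqrt{kd_s}$. This event has probability $o(1)$, so we may replace all such codewords by zero.

Refine the code by (6), and put $a_J=\Pi c_{J_0}-q$. Then $c_{J_0}=z_J+a_J$, and $\|a_J\|\le2k$ for large $k$. Thus (7) describes the distortion of the original code, and (8) applies.

Fix $K>1$ and $0<\eta<1/2$. By (7), the excess-distortion probability is at least $\mathbb E[\pi]-o(1)$, where

$$\pi=\mathbb P\Big[\frac{\Delta}{\lambda\sqrt k}+\frac Y{\sqrt k}+T(a_J)>\Gamma+\eta\,\Big|\,U^k\Big].$$

We bound $\pi$ on the event $|\Gamma|\le K-1$. Outside an event of probability $o(1)$, we have $\Delta\ge-\log k$ and the bound in Lemma 3(a).

If $\Delta\le K\sqrt k$, Lemma 3(b) gives
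$$\pi\ge\psi_k^\infty(\Gamma+2\eta)-o_P(1).$$

If $\Delta>K\sqrt k$, Lemma 3(a) and Chebyshev's inequality give
$$\mathbb P[Y<-\Delta/(2\lambda)\mid U^k]\le C/K^2+o(1).$$
In this case,

$$\begin{aligned}\pi&\ge\mathbb P\big[T(a_J)+K/(2\lambda)>\Gamma+\eta\mid U^k\big]-C/K^2-o(1)\\&\ge\psi_k^\infty(\Gamma+\eta)-Q\big(K/(2\lambda s)\big)-C/K^2-o(1).\end{aligned}$$

Taking expectations and using (8), we obtain

$$\mathbb E[\pi]\ge\Psi_k^\infty(L)-\mathbb P[|\Gamma|>K-1]-C\eta-Q\big(K/(2\lambda s)\big)-C/K^2-o(1).$$

Let $k\to\infty$, and then let $K\to\infty$ and $\eta\to0$. This proves the lower bound.

**Upper bound.** Fix $b$, allowing $b=\infty$ only when $\hat{\mathcal S}=\mathbb R$. Fix $K$ and $\eta$, and let $t_1,\dots,t_n$ be an $\eta$-net of $[-K,K]$. Choose offsets $a^{(l)}$ with

$$\|a^{(l)}\|^2\le b\sqrt k,\qquad\psi_k(t_l,a^{(l)})\le\psi_k^b(t_l)+o(1).$$

We may take $\|a^{(l)}\|\le k$, because $\psi_k(t_l,a)\to1$ uniformly over $\|a\|>k$. By Lemma 2, there is an admissible $\Pi$ whose range contains these offsets.

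Take the quantizer of Lemma 4 with size $\lfloor M_k/n\rfloor$ and $\rho_k=\sqrt k$. Append a label $l\in\{1,\dots,n\}$ to its message. The size becomes $M=n\lfloor M_k/n\rfloor$, and the slack remains $o_P(\sqrt k)$.

The encoder chooses $l$ so that $t_l$ is nearest to $\Gamma$. The decoder outputs $z_J+a^{(l)}$, clipped to $I^k$ if $b<\infty$. By (7) and Lemmas 3(b) and 4, the excess-distortion probability is at most

$$\mathbb P[|\Gamma|>K]+\mathbb E\big[1\{|\Gamma|\le K\}\,\psi_k(\Gamma-\eta,a^{(l)})\big]+o(1).$$

By the Lipschitz bound and (8), this is at most $\mathbb P[|\Gamma|>K]+\Psi_k^b(L)+C\eta+o(1)$. Taking limits in the same order as before completes the proof. ∎

### B. Discussion of the Proof

The proof in [1] fixes the quantization error and applies a central limit theorem to the noise. Here the roles are exchanged. Lemma 1 replaces the error by a vector with independent coordinates, and the central limit theorem is then applied with the noise held fixed.

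The threshold comes from comparing two costs. On a subspace where the noise covariance has norm $\nu$, a fixed change in the law of the cross term requires slack of order at least $k/\nu$. For $\nu=o(\sqrt k)$, this exceeds the second-order scale. The remaining directions are few enough to be described almost exactly with $o(\sqrt k)$ nats. In those directions the encoder can choose its error freely, and this choice is the offset.

## V. Conclusion

Under (A1)–(A3), the second-order term of Yang and Yuan is always achievable, and it is optimal when the noise covariance has norm $o(\sqrt k)$. This condition cannot be weakened to $O(\sqrt k)$. Beyond the threshold, the single-letter distribution and the law of the noise energy do not determine even the order of the second term.

We have not treated unbounded $\varphi$, reconstruction alphabets that omit part of $I$, singular noise spectra, or simultaneous reconstruction of $X$. Theorem 4 also leaves open the case $H>3/4$ with $\epsilon=1/2$.

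## Appendix A: Auxiliary Results

*Berry–Esséen theorem* (see [4, Theorem 13]). Consider a sum of independent centered variables with total variance $v>0$ and total third absolute moment $m$. Its Kolmogorov distance from $\mathcal N(0,v)$ is at most $Cm/v^{3/2}$, where $C$ is absolute.

*Talagrand's convex concentration inequality* [18], [19, Corollary 4.10], in integrated form. Let $\xi$ have independent coordinates bounded in absolute value by $|I|$. There is $c_0>0$, depending only on $|I|$, such that every convex $\ell$-Lipschitz function $F$ satisfies

$$\mathbb E\exp\{c_0(F(\xi)-\mathbb EF(\xi))^2/\ell^2\}\le2.\tag{9}$$

In particular, $\mathrm{Var}\|\xi\|\le C$.

## Appendix B: Proof of Lemma 1

Let $m(z)=\int(u-z)P_z(du)$. By (2) and Jensen's inequality,

$$1\ge h(z+t)=h(z)\int\exp\{2\lambda t(u-z)-\lambda t^2\}P_z(du)\ge h(z)\exp\{2\lambda tm(z)-\lambda t^2\}.$$

Taking $t=m(z)$ gives

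$$h(z)\le\exp\{-\lambda m(z)^2\}.\tag{10}$$

Let $m_j=(m(z_{j,i}))_{i\le k}$, and define
$$\Theta_j(u^k)=c_0\big(F_j(u^k-z_j-m_j)-\bar F_j\big)^2/\ell^2.$$
On $\{J=j\}$ we have $\exp(-\Delta)=M^{-1}\prod_ip(U_i,z_{j,i})$. Sum over $j$, drop the indicators of $\{J=j\}$, and use (9) and (10). This gives

$$\mathbb E\exp\{\Theta_J(U^k)+\lambda\|m_J\|^2-\Delta\}\le\frac1M\sum_j\int\exp(\Theta_j)\,d\prod_iP_{z_{j,i}}\le2.$$

By Markov's inequality, with probability at least $1-2/k$,
$$\Theta_J(U^k)+\lambda\|m_J\|^2\le\Delta+\log k.$$
The left side is nonnegative, and
$$|F_J(e)-\bar F_J|\le\ell\|m_J\|+\ell\sqrt{\Theta_J(U^k)/c_0}.$$
Both claims follow. ∎

## Appendix C: Proof of Lemma 2

Let $v_j$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\gamma_j$ and Fourier transforms $\hat v_j$. Then
$$\gamma_j=\int f|\hat v_j|^2,\qquad\int|\hat v_j|^2=1,\qquad\sum_j|\hat v_j|^2=k.$$
Put $\delta_k=\int_{f>k^{1/4}}f\log f$, which tends to zero, and $y=\max\{k^{1/4},\sqrt{k\delta_k}\}$. Jensen's inequality gives

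$$\sum_j(\gamma_j-y)_+\le k\int(f-y)_+\le\frac{4k\delta_k}{\log k}.$$

Let $\Pi$ project onto the eigenvectors with $\gamma_j>2y$. Then

$$\nu_k\le2y,\qquad\operatorname{tr}(\Pi\Sigma)\le\frac{8k\delta_k}{\log k},\qquad\operatorname{rank}\Pi\le\frac{4\sqrt{k\delta_k}}{\log k}.$$

So $\Pi$ is admissible. Adding $n$ directions raises the rank by at most $n$ and the trace by at most $n\nu_k$. It does not increase $\nu_k$. ∎

## Appendix D: Proof of Lemma 3

**(a)** The function $F(x)=\|\Sigma^{1/2}\Pi^\perp x\|$ is convex and $\sqrt{\nu_k}$-Lipschitz. For every $j$,
$$\mathbb EF(\xi_j)^2\le|I|^2\operatorname{tr}(\Pi^\perp\Sigma\Pi^\perp)\le|I|^2\sigma^2k.$$
Since $\mathbb E[Y^2\mid U^k]=4F(e)^2$, the claim follows from Lemma 1.

**(b)** We work on the event $-\log k\le\Delta\le K\sqrt k$. On this event, $\|e\|^2=kD+O_P(\sqrt k)$.

Call a message $j$ *regular* if $\big|\mathbb E\|\xi_j\|^2-kD\big|\le k^{4/5}$. Apply Lemma 1 to the Euclidean norm, and use $\mathrm{Var}\|\xi_j\|\le C$. This shows that $\mathbb E\|\xi_j\|^2$, evaluated at $j=J$, equals $kD+O_P(k^{3/4})$. Thus $J$ is regular outside an event of probability $o(1)$.

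Fix $t$ and $\eta>0$. Define

$$\phi(y)=\frac{(y-t)_+-(y-t-\eta)_+}{\eta},\qquad F_j(x)=\mathbb E\,\phi\Big(T(a_j)+\frac{2\langle x,\Pi^\perp W^k\rangle}{\sqrt k}\Big).$$

Each $F_j$ is a difference of two convex functions with Lipschitz constant $2\eta^{-1}\sqrt{\nu_k/k}$. Two applications of Lemma 1 give, outside an event of probability at most $4/k$,

$$|F_J(e)-\bar F_J|\le C\eta^{-1}\sqrt{\nu_k(K\sqrt k+\log k)/k}=o(1).\tag{11}$$

We now evaluate $\bar F_j=\mathbb EF_j(\xi_j)$ for regular $j$. Replacing $\Pi^\perp W^k$ by $W^k$ changes it by at most
$$2\eta^{-1}|I|\sqrt{\operatorname{tr}(\Pi\Sigma)/k}=o(1).$$

Given $W^k$, the variable $2\langle\xi_j,W^k\rangle/\sqrt k$ is a sum of independent centered terms. Its conditional variance is
$$\frac4k\sum_i\mathrm{Var}[\xi_{j,i}]\,W_i^2 .$$
This quantity has mean $s^2+o(1)$ by regularity, and variance $o(1)$ by (A2). The sum of the conditional third absolute moments is at most $Ck^{-3/2}\sum_i|W_i|^3$, whose mean is $O(k^{-1/2})$.

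By the Berry–Esséen theorem, the Kolmogorov distance between the conditional law and $\mathcal N(0,s^2)$ tends to zero in mean, uniformly over regular $j$. Given $W^k$, the value $T(a_j)$ is constant. Since $\phi$ is monotone with values in $[0,1]$, we obtain

$$\bar F_j=\mathbb E\,\phi(T(a_j)+sN)+o(1)\tag{12}$$

uniformly over regular $j$.

Finally, $1\{y>t+\eta\}\le\phi(y)\le1\{y>t\}$. Apply (11) and (12) at $t$ and at $t-\eta$, use the Lipschitz bound on $\psi_k(\cdot,a)$, and let $\eta\to0$. This proves the claim at each fixed $t$. Monotonicity in $t$ and a finite grid give uniformity on $[-K,K]$. ∎

## Appendix E: Proof of Lemma 4

**(a)** Let $M_0=\lfloor M/|\mathcal Q|\rfloor$. Draw $M_0$ codewords independently from $P_{Z^\star}^{\otimes k}$ and use the nearest one. Denote the resulting error and slack by $e_0$ and $\Delta_0$.

Given $U^k$, define
$$\Lambda(\theta)=\log\int\exp\{-\theta\|U^k-z^k\|^2\}\,P_{Z^\star}^{\otimes k}(dz^k).$$
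By (2),
$$\Lambda(\lambda)=-\jmath_k-\lambda kD,\qquad-\Lambda'(\lambda)=kD+O_P(\sqrt k).$$

Since $R>0$, the variable $Z^\star$ is nonconstant. Hence $\mathrm{Var}[(u-Z^\star)^2]>0$ for all but at most one $u$. For $\theta\in[\lambda/2,2\lambda]$, the single-letter tilted densities are bounded above and away from zero. As $U$ is nonconstant, the law of large numbers shows that, with probability tending to one, $ck\le\Lambda''\le Ck$ throughout this interval.

Fix $\eta>0$ and put
$$x=kD+(\jmath_k-\log M_0)/\lambda+\eta\rho_k .$$
With probability tending to one, there is $\theta=\lambda+O_P(\rho_k/k)$ with $-\Lambda'(\theta)=x$. Under the corresponding tilted product measure, the Berry–Esséen theorem gives probability at least $c_\eta>0$ to
$$\{z^k:\ x\le\|U^k-z^k\|^2\le x+\eta\sqrt k\}.$$
Its probability under $P_{Z^\star}^{\otimes k}$ is therefore at least $c_\eta\exp\{\theta x+\Lambda(\theta)\}$. By Taylor's formula,

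$$\theta x+\Lambda(\theta)\ge\lambda x+\Lambda(\lambda)-Ck(\theta-\lambda)^2=-\log M_0+\lambda\eta\rho_k-o_P(\rho_k).$$

Hence some codeword lies in this set with probability tending to one, and then $\Delta_0\le2\lambda\eta\rho_k$. Let $\eta\to0$ slowly, and fix a codebook that is at least as good as the average. Together with Lemma 1, this gives $\Delta_0=o_P(\rho_k)$.

Refine by (6), and add unused messages to reach size $M$. Then

$$\Delta\le\Delta_0+\log(M/M_0)-\lambda\|\Pi e_0\|^2+\lambda k^{-2}.$$

Since $\Delta\ge-\log k$ with probability tending to one, both $\Delta$ and $\|\Pi e_0\|^2$ are $o_P(\rho_k)$.

**(b)** At either endpoint of $I$ we have $m(z)\ne0$, so $h(z)<1$ by (10). The support of $Z^\star$ therefore has a positive distance $\eta_0$ from the endpoints.

Write $z_J+a=c_{J_0}+w$, where $w=\Pi e_0-\Pi e+a$. By part (a), $\|w\|^2=O_P(\rho_k)$. Let $\delta$ be $z_J+a$ minus its clipped version. Then $|\delta_i|\le|w_i|\,1\{|w_i|>\eta_0\}$, so
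$$\|\delta\|^2\le\|w\|^2,\qquad\|\delta\|_1\le\|w\|^2/\eta_0.$$

Clipping does not increase the distance from $U^k$. It therefore increases the squared distance from $S^k$ by at most $2\langle\delta,W^k\rangle$. For every fixed $n$,

$$\mathbb E[\langle\delta,W^k\rangle^2\mid U^k]\le(2n+1)\sigma^2\|\delta\|^2+\sup_{l>n}|r(l)|\,\|\delta\|_1^2 .$$

Since $r(l)\to0$, it follows that $\langle\delta,W^k\rangle=o_P(\rho_k)$. ∎

## Appendix F: Proofs of Theorems 2 and 3

**Theorem 2.** By (A3), $\Psi_k^0(L)\to Q(L/\sqrt{\tilde{\mathcal V}})$. Theorem 1 then gives (3).

For $a\ne0$, completing the square gives

$$\|a\|^2-2\langle a,W^k\rangle\ge-\langle a/\|a\|,W^k\rangle^2.\tag{13}$$

The right side has mean at least $-\mu_k$. Since $\psi_k(t,a)=\mathbb E\,Q((t-T(a))/s)$, we obtain
$$\psi_k^\infty(t)\ge\psi_k(t,0)-\frac{\mu_k}{s\sqrt{2\pi k}}.$$
If $\mu_k=o(\sqrt k)$, Theorem 1 now gives $\epsilon^\star(k,M_k)\to Q(L/\sqrt{\tilde{\mathcal V}})$ for every $L$. Since $\epsilon^\star$ is nonincreasing in $M$, equality holds in (3). ∎

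**Theorem 3.** By Lemma 3(a) and the arithmetic-geometric mean inequality,

$$|Y|\le O_P(1)\big(\sqrt k+\sqrt{\nu_k(\Delta+\log k)}\big)\le\Delta/\lambda+O_P(\sqrt k).\tag{14}$$

At the given code size, $\sqrt k\,\Gamma=-(1+o_P(1))\rho_k$. By (A3), the right side of (7) becomes

$$\rho_k+\|a_J\|^2-2\langle a_J,W^k\rangle+(\Delta/\lambda+Y)+o_P(\rho_k).\tag{15}$$

For the converse, reduce an arbitrary code to this form as in Section IV. By (14), outside an event of probability $o(1)$, success requires
$$2\langle a_J,W^k\rangle-\|a_J\|^2\ge(1-\eta)^2\rho_k.$$
This implies $a_J\ne0$ and $\langle a_J/\|a_J\|,W^k\rangle\ge(1-\eta)\sqrt{\rho_k}$. Since $a_J$ is independent of $W^k$, the upper bound on the success probability follows.

For achievability, choose a unit vector $v$ that attains $\beta_k((1+\eta)\sqrt{\rho_k})$ up to $o(1)$, and include it in the range of $\Pi$. Use Lemma 4 with the offset $a=\sqrt{\rho_k}\,v$. On the event $\langle v,W^k\rangle\ge(1+\eta)\sqrt{\rho_k}$, the expression (15) is at most $-2\eta\rho_k+o_P(\rho_k)$. Clipping adds at most $o_P(\rho_k)$. ∎

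## Appendix G: Proof of Theorem 4

**Covariance structure.** Put $\bar A=\mathbb E|W|$ and $\alpha=\bar A\sqrt{2/\pi}$. The autocovariance of $G$ is $r_G(l)=O(l^{2H-2})$, and its spectral density is $f_G(\omega)=O(|\omega|^{1-2H})$ [20, Section 7.2]. In particular, $f_G\in L^{p}$ for some $p>1$.

The Gaussian arcsine identity gives $r(l)=\alpha^2\arcsin r_G(l)$ for $l\ne0$. Write $\arcsin x=\sum_nc_nx^{2n+1}$, where $c_n\ge0$ and $\sum_nc_n=\pi/2$. Then
$$f=\mathrm{Var}[A_1]+\alpha^2\sum_nc_nf_G^{*(2n+1)}.$$
By Young's inequality, $f\in L^p$. This proves (A1).

Write $W_i=\alpha G_i+\zeta_i$. Since $\mathbb E[G_iW_l]=\alpha r_G(i-l)$, the processes $G$ and $\zeta$ are uncorrelated. For $l\ne0$, the autocovariance of $\zeta$ is
$$\alpha^2(\arcsin r_G(l)-r_G(l))=O(|l|^{6H-6}).$$
Bounding row sums gives

$$\|\mathrm{Cov}(\zeta^k)\|=o(k^{2H-1}).\tag{16}$$

By (5), $k^{1-2H}\mathrm{Cov}(G^k)$ is the compression of $\mathcal K_H$ to step functions on $k$ equal intervals. The projections onto these spaces converge strongly to the identity, so the norms converge to $\|\mathcal K_H\|$. Thus $\mu_k\sim\kappa k^{2H-1}$, and Theorem 2 gives part (i).

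Below, $v_k$ denotes a top unit eigenvector of $\mathrm{Cov}(G^k)$. We also use that $T(0)+sN$ is independent of $G$ and converges in distribution to $\mathcal N(0,V_1)$.

**Part (ii), $H=3/4$.** Take any offsets $a=a_k$. Pass to a subsequence along which $\|a\|^2/\sqrt k\to y\in[0,\infty]$.

If $y=\infty$, then $\langle a,W^k\rangle=O_P(k^{1/4}\|a\|)=o_P(\|a\|^2)$. Hence $\psi_k(t,a)\to1$.

If $y<\infty$, then $\langle a,\zeta^k\rangle=o_P(\sqrt k)$ by (16). Along a further subsequence, the variance of the normal variable $\alpha\langle a,G^k\rangle/\sqrt k$ tends to some $v\in[0,\kappa y]$. Therefore
$$\psi_k(t,a)\to Q\Big(\frac{t-y}{\sqrt{V_1+4v}}\Big).$$
Multiples of $v_k$ attain $v=\kappa y$.

For $t\ge0$, the limit is minimized at $y=0$. For $t<0$, it is minimized at $v=\kappa y$ and, by differentiation, at $y=(-t-V_1/(2\kappa))_+$. The minimum equals $\chi_{3/4}(t)$. Thus $\psi_k^b(t)\to\chi_{3/4}(t)$ whenever $|t|<b\le\infty$.

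**Part (ii), $H>3/4$.** The zero offset gives the limit $Q(t/\sqrt{V_1})$. For the offset $a=k^{1/4}v_k$, the term $\langle a,W^k\rangle$ is asymptotically centered normal on the scale $k^{1/4}\sqrt{\mu_k}$. This scale is much larger than $\sqrt k$, so $\psi_k(t,a)\to1/2$.

For the lower bound, write $W_i=\bar AB_i+W_i'$, where $W_i'=(A_i-\bar A)B_i$. The $W_i'$ are centered and uncorrelated, with variance at most $\sigma^2$. Applying (13) to $W'$ shows that, uniformly in $a$,

$$\psi_k(t,a)\ge\mathbb P\big[\sqrt{V_1}N-2\bar A\langle a,B^k\rangle/\sqrt k>t\big]-o(1).$$

The variable $\langle a,B^k\rangle$ is symmetric. For all $x$ and $y$,
$$\tfrac12\big[Q(x-y)+Q(x+y)\big]\ge\min\{\tfrac12,Q(x)\}.$$
For $x\le0$, this follows from $Q(-y)+Q(y)=1$. For $x\ge0$, the left side is nondecreasing in $|y|$. Hence $\psi_k^b(t)\to\chi_H(t)$ for $1\le b\le\infty$.

**Completion of part (ii).** In both cases, apply Theorem 1 and dominated convergence, and then let $b\to\infty$. This gives
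$$\epsilon^\star(k,M_k)\to\mathbb E\,\chi_H\big((L-\sqrt{\mathcal V}N)/\lambda\big).$$
The limit is continuous in $L$. It is strictly decreasing wherever it is below its supremum, which is $1$ for $H=3/4$ and $1/2$ for $H>3/4$. Inverting it gives the expansion.

Finally, $\chi_H(t)\le Q(t/\sqrt{V_1})$, with strict inequality on a half-line. This gives the strict improvement when $\mathcal V>0$.

**Part (iii).** By (16), $\langle v,W^k\rangle=\alpha\langle v,G^k\rangle+o_P(\sqrt{\mu_k})$ uniformly over unit vectors $v$. Hence $\beta_k(x\sqrt{\mu_k})\to Q(x)$ for every $x>0$. Theorem 3 with $\rho_k=x^2\mu_k$ gives $1-\epsilon^\star(k,M_k)\to Q(x)$. Solving $Q(x)=1-\epsilon$ completes the proof. ∎

## Appendix H: Proof of Theorem 5

**Construction.** Choose $p_1\in(0,1)$ so that the numbers $p_n=p_1/n^3$ satisfy $\prod_{n\ge1}(1-p_n)=1/2$. At each level $n\ge1$, partition $\mathbb Z$ into intervals of length $2^n$, with a uniformly random offset. Mark each interval with probability $p_n$. All these choices are independent.

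Set $B_i=1$ if $i$ lies in no marked interval, and $B_i=-1$ otherwise. This is a stationary sequence of fair signs.

**Assumption (A1).** Put $p_n'=p_n/(1-p_n)$ and $t_n(l)=(1-|l|2^{-n})_+$. At level $n$, the points $0$ and $l$ are both unmarked with probability $(1-p_n)^2(1+p_n't_n(l))$. Therefore

$$\mathbb E[B_0B_l]=\prod_n(1+p_n't_n(l))-1=\sum_np_n't_n(l)\prod_{m>n}(1+p_m't_m(l)).\tag{17}$$

The spectral density of $t_n$ is a Fejér kernel bounded by $2^n$. Each product over $m>n$ is a positive definite sequence whose value at zero is at most $2$.

The spectral density of $B$ is thus a mixture $f_B=\sum_nw_nf_n$ of probability densities, with $f_n\le2^n$ and $w_n\le2p_n'$. By convexity,
$$\int f_B\log(1+f_B)\le\sum_n2p_n'\log(1+2^n)<\infty.$$
With $\bar A=\mathbb E|W|$, we have $f=\mathrm{Var}[A_1]+\bar A^2f_B$. So (A1) holds.

**Projections.** Let $n_0=\lfloor\log_2(k/\log^2k)\rfloor$. Define $\tilde B$ in the same way as $B$, using only the levels up to $n_0$. Then

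$$\mathbb P[\tilde B^k\ne B^k]\le\sum_{n>n_0}p_n(k2^{-n}+2)=O(1/\log k).$$

The mean of $\tilde B_i$ is
$$b_k=\prod_{n>n_0}(1-p_n)^{-1}-1\sim\frac{p_1}{2n_0^2}.$$

The calculation in (17) shows that the autocovariance of $\tilde B$ is nonnegative and at most $8\sum_{n\le n_0}p_n't_n(l)$. Hence the covariance matrix of $(A_i\tilde B_i)_{i\le k}$ has norm

$$O\Big(1+\sum_{n\le n_0}p_n2^n\Big)=O(k/\log^5k)=o(kb_k^2).$$

By Chebyshev's inequality, uniformly over unit vectors $v$,
$$\langle v,W^k\rangle=\bar Ab_k\sum_iv_i+o_P(\sqrt k\,b_k).$$

The maximum of $\sum_iv_i$ over unit vectors is $\sqrt k$. Thus $\beta_k(x\bar Ab_k\sqrt k)$ tends to $1$ for $0<x<1$, and to $0$ for $x>1$. By Theorem 3, for every $0<\epsilon<1$,
$$kR-\log M^\star(k,d_s,\epsilon)\sim\lambda\bar A^2kb_k^2 .$$
This is the claim, with $c_*=\lambda\bar A^2p_1^2(\log2)^4/4$. ∎

## References

[1] H. Yang and X. Yuan, "On the second-order achievabilities of indirect quadratic lossy source coding," arXiv:2410.08110, 2024.

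[2] R. Dobrushin and B. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[3] J. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[4] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] H. Yang, Y. Shi, S. Shao, and X. Yuan, "Indirect lossy source coding with observed source reconstruction: Nonasymptotic bounds and second-order asymptotics," arXiv:2401.14962, 2024.

[7] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," arXiv:2510.20241, 2025.

[8] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

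[9] P. Tian and V. Kostina, "The dispersion of the Gauss–Markov source," arXiv:1804.09418, 2018.

[10] E. Taşçı and V. Kostina, "Dispersion of Gaussian sources with memory," arXiv:2602.09176, 2026.

[11] V. Kostina and S. Verdú, "The output distribution of good lossy source codes," in *Proc. Inf. Theory Appl. Workshop*, 2015.

[12] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," arXiv:2001.03243, 2020.

[14] V. N. Sudakov, "Typical distributions of linear functionals in finite-dimensional spaces of high dimension," *Dokl. Akad. Nauk SSSR*, vol. 243, 1978.

[15] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

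[16] W. Feller, "Note on the law of large numbers and 'fair' games," *Ann. Math. Statist.*, vol. 16, 1945.

[17] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[18] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[19] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[20] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.
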